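# Exact Reconstruction of Randomly Wired Regulatory Networks with Hidden, Dependent Regulators

Claude

*Autonomous unpublished manuscript*

## Abstract

A regulation graph explains the expression of $n$ genes by $k$ regulators, with at most $d$ parents per gene. The MinReg guarantee for learning such graphs needs observed regulators and bounded synergy, and it concerns the score rather than the structure. We show that a randomly wired regulation graph can be reconstructed exactly when no regulator is observed and synergy is unbounded. Variables are binary, $d$ is fixed, and regulation functions are drawn from any finite library that treats activation and repression symmetrically. The regulators need not follow any statistical model. Their states must only be independent of the network, and each joint pattern of a constant number of them must occur in a constant fraction of the samples. Given $n\ge k^{d/2+\delta}$ genes and $O(\log n)$ samples, a polynomial time algorithm recovers, with high probability, every edge, every regulation function and every hidden state, up to the symmetries of the model. For libraries containing AND, OR or noisy-OR, $k^{1+\delta}$ genes suffice. For parity, statistical query algorithms cannot improve the exponent $d/2$. The constants, including the degree of the running time, are very large.

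**Keywords:** Bayesian networks, structure learning, hidden variables, gene networks, synergy

## 1. Introduction

A small number of regulators controls the expression of thousands of genes, and a central task in expression analysis is to determine which regulator controls which gene, and how. Pe'er, Tanay and Regev (2006) cast this task as learning a Bayesian network in which only $k$ variables have children. Their algorithm, MinReg, selects these variables greedily from a list of candidates. It approximates the optimal score within a factor $1+\alpha$ when the score is $\alpha$-modular, a condition that limits synergy between regulators.

Three difficulties separate this guarantee from the biological goal. First, a good score does not imply a correct network. Second, the activity of a regulator is hidden, and its transcript may be a poor proxy. Third, synergy can be unbounded. Pe'er et al. suggest that it averages out over many targets. But if every target is a noisy parity of independent, unbiased regulators, then no single regulator improves the population likelihood, and no finite $\alpha$ exists for any number of targets.

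Algorithms with guarantees for hidden parents generally restrict the regulation functions. Kearns and Mansour (1998), whose goal is closest to ours, exactly recover certain noisy-OR networks with independent inputs. Later work treats broader noisy-OR families (Jernite et al., 2013; Arora et al., 2017), random threshold networks (Arora et al., 2014), and smoothed polynomial maps of Gaussians (Chen et al., 2022). Dependent hidden variables have been handled using linearity (Anandkumar et al., 2013), designated single-parent children (Halpern et al., 2015), or an oracle for the mixture over all hidden states (Kivva et al., 2021).

In this paper we address all three difficulties for randomly wired binary networks of bounded indegree. The regulation functions come from an arbitrary finite, sign-symmetric library. The hidden states may be arbitrarily dependent, subject to a diversity condition. To our knowledge, no polynomial time reconstruction algorithm was known for such general functions, even with independent regulators.

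The main obstacle is passing from prediction to structure. Many recodings of the hidden state predict the genes equally well, and when regulators are dependent, correlation between two genes need not indicate a common parent. We therefore use the data only to learn which small combinations of noiseless expression levels are *possible*. This information does not depend on how the regulators are distributed. From it we manufacture a list of candidate regulators, and a counting argument picks out the true ones.

The exponent $d/2$ is familiar from local pseudorandom generators and planted constraint satisfaction (Mossel et al., 2006; Applebaum, 2016; Feldman et al., 2018), as is the device of comparing outputs that share most of their inputs. There the graph and the functions are given and one hidden state is sought. Here all three are unknown.

## 2. Regulation Model

The *state* of the regulators is a vector $z\in\{\pm1\}^k$. Fix $d\ge2$ and a finite set $\Lambda\subset[-1,1]$ of rational numbers. A *table* is a function $\varphi:\{\pm1\}^d\to\Lambda$. It may ignore some of its arguments.

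**Definition 1** *A* library *is a distribution $\pi$ on tables that is invariant under negating any argument and gives positive probability to a nonconstant table. In a* random regulation graph*, each gene $i\le n$ independently draws a table $\varphi_i\sim\pi$ and a uniformly random tuple $(a_1,\dots,a_d)$ of distinct regulators. Its* regulation function *is*
$$f_i(z)=\varphi_i(z_{a_1},\dots,z_{a_d}),$$
*and its* parents *are the regulators on which $f_i$ depends.*

The data consist of $M$ samples with hidden states $z[1],\dots,z[M]$, chosen independently of the network. Given the network and the states, the observations $X_i[m]\in\{\pm1\}$ are independent, with means $f_i(z[m])$.

Some variety in the states is necessary, since two regulators that always agree cannot be told apart.

**Definition 2** *The states are* $(t,\eta)$-diverse *if every assignment to every set of $t$ regulators occurs in at least $\eta M$ samples.*

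For example, let the regulators control one another through any Bayesian network whose conditional probabilities are at least a constant $\beta>0$. Exposing them in topological order shows that each assignment to $t$ of them has probability at least $\beta^t$. Hence $O(\log k)$ independent samples are $(t,\beta^t/2)$-diverse with high probability. Definition 2 also admits time courses and designed perturbations.

We distinguish two kinds of library.

- A library is *even* if all its tables satisfy $\varphi(-x)=\varphi(x)$.
- A library is *plain* if some table has nonzero correlation with one of its arguments under uniform inputs, and some table attains a value that determines one of its arguments.

Any library containing AND, OR or noisy-OR is plain. Put $\kappa=1$ for plain libraries and $\kappa=d/2$ for all others.

### 2.1 Reconstruction Problem

A *relabeling* permutes the regulators and exchanges the two values of some of them. The data cannot distinguish a network from its relabelings. For an even library, they also cannot distinguish a state $z[m]$ from $-z[m]$.

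**Definition 3** Exact reconstruction *means returning all functions $f_i$ and all states $z[m]$, up to one common relabeling. If the library is even, each state is required only up to sign.*

## 3. Learning Algorithm

The algorithm is given $k,d,\Lambda,\kappa$ and the constants $\delta,\eta$ below. It is not given $\pi$ or any candidate regulators. It divides the genes into disjoint *panels* and proceeds as in Figure 1.

```
1. Denoise each gene by regression on the other genes.
   Record which small combinations of denoised values occur.
2. In each panel, build candidate regulators from mutually
   exclusive combinations. Keep those found in many panels.
3. Find the tuples of candidates that determine the most
   candidates. Select the candidates whose two values are
   most often implied by the values of such a tuple.
4. From these, form the regulator set with the fewest edges.
   Read off the regulation functions and decode the states.
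```

Figure 1: Outline of the algorithm.

### 3.1 Performance Guarantee

**Theorem 4** *For every $d\ge2$ and $0<\delta\le1$ there is an integer $t$ with the following property. For every $\Lambda$ and $\eta>0$ there are a constant $C$ and a randomized polynomial time algorithm such that, for every fixed library, if*
$$n\ge k^{\kappa+\delta},\qquad C\log n\le M\le n,$$
*and the states are $(t,\eta)$-diverse, then the algorithm exactly reconstructs the random regulation graph with probability $1-o(1)$ as $k\to\infty$.*

The rest of this section proves the theorem. Throughout, $k$ is sufficiently large, and implicit constants may depend on $d,\delta,\Lambda,\eta,\pi$.

Write $\chi_U(z)=\prod_{a\in U}z_a$ and $f=\sum_U\hat f(U)\chi_U$. The *support* of a function or an event is the set of regulators on which it depends. A *$J$-junta* is a $\pm1$-valued function whose support has size at most $J$. A *subcube of width $w$* is obtained by fixing at most $w$ regulators.

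We use the following constants, which depend only on $d$ and $\delta$:
$$h=\lceil4/\delta\rceil,\qquad \ell=2d(h+1)+1,\qquad w=d\ell,\qquad J=2^{w^2}.$$
Choose $r\ge J$ so large that
$$\binom rs>2+J\,2^{2^J}\,(2^{J+1}Jr)^{s-1}\qquad\text{for }1\le s\le J. \tag{1}$$
Finally, put
$$q=r+d+1,\qquad u=q(J+w),\qquad t=d(u+1)\ell .$$

Each panel has $N=\lceil k^{\kappa+\delta/2}\rceil$ genes, so there are $K=\lfloor n/N\rfloor\ge n^{\Omega(1)}$ panels.

### 3.2 Panels

Call $U\subseteq[k]$ *admissible* if $1\le|U|\le d$ and, when the library is even, $|U|$ is even. Call $\chi_U$ *basic* if $U$ is admissible and $|U|\le2$. Thus the basic functions are the products $z_az_b$ and, unless the library is even, the coordinates $z_a$.

A *representation* of $U$ consists of at most $\ell$ distinct genes $i$, with sets $S_i$ satisfying $\hat f_i(S_i)\ne0$, such that the symmetric difference of the $S_i$ is $U$.

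A *cell of order $j$* is a nonempty set of the form
$$\{z: f_i(z)=\lambda_i\text{ for all }i\in I\},\qquad |I|\le j.$$
It belongs to a panel if all genes of $I$ do. Its support has size at most $dj$.

**Definition 5** *A panel is* good *if it has the following two properties.*

- **(P1)** *Every admissible set has a representation in the panel.*
- **(P2)** *Let $\chi_U$ be basic, let $x\in\{\pm1\}^U$, and let $W$ be a set of at most $2uw$ regulators outside $U$. Then the panel has a cell of order $\ell$ that contains a point extending $x$, has support disjoint from $W$, and on which $\chi_U$ is constant.*

**Lemma 6** *A panel is good with probability $1-\exp(-k^{\Omega(1)})$.*

**Proof:** Fix a table of positive probability, one of its argument positions, a regulator $a$, and a bounded set of other regulators to be avoided. With probability $1-\exp(-\Omega(N/k))$, the panel contains a gene that has this table, has $a$ in this position, and avoids the set. A union bound covers all such choices.

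For a plain library this suffices. Singleton sets $S_i$ give (P1). By sign symmetry, one gene value can force either value of any regulator, so one or two genes give (P2).

Now let $\kappa=d/2$. Fix a nonconstant table $\varphi$ of positive probability. For notation, suppose that it depends on its first argument. A *chain of length $j$* from $a$ to $b$ consists of $2j$ genes with table $\varphi$ and tuples
$$(c_0,Q_1),\ (c_1,Q_1),\ (c_1,Q_2),\ (c_2,Q_2),\ \dots,\ (c_{j-1},Q_j),\ (c_j,Q_j).$$
Here $c_0=a$, $c_j=b$, each $Q_i$ is a $(d-1)$-tuple, and there are no coincidences other than those displayed. Regulators other than $a,b$ are *interior*.

*Chains exist.* Fix $a\ne b$, a length $j\in\{h,h+1\}$, and a bounded set that the interior must avoid. Let $Y$ count such chains in a block of $N_0=\lceil k^{d/2+\delta/4}\rceil$ genes. A chain imposes $dj+1$ equalities, two of which pin its ends to $a$ and $b$. Hence
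$$\mathbb EY=\Theta(N_0^{2j}k^{-dj-1}).$$

For a set $B$ of gene positions in the chain, let $e(B)$ count the equalities involving only genes of $B$. Every tuple entry takes part in exactly one equality, so
$$2e(B)=d|B|+\operatorname{pins}(B)-\operatorname{cut}(B).$$
Here $\operatorname{pins}(B)$ counts the pinned ends in $B$, and $\operatorname{cut}(B)$ counts equalities between $B$ and its complement. Consecutive genes share a regulator. Therefore every proper subset $B$ has $\operatorname{cut}(B)\ge\operatorname{pins}(B)$, and $e(B)\le d|B|/2$. For the full set, $k^{dj+1}\le N_0^{2j}$ by the choice of $h$.

Condition on one chain. A second chain that reuses its genes in the positions $B$ has $O(N_0^{2j-|B|})$ choices of genes. It must satisfy $dj+1-e(B)$ further equalities, each of conditional probability $O(1/k)$. Thus
$$\mathbb EY^2\le O\big((\mathbb EY)^2\big)\sum_B k^{e(B)}N_0^{-|B|}=O\big((\mathbb EY)^2\big),$$
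and $\Pr(Y>0)=\Omega(1)$. A panel has $\Omega(k^{\delta/4})$ independent blocks. By a union bound, it contains chains for all the choices above, with the probability claimed.

*Property (P1).* Choose a nonzero Fourier coefficient of $\varphi$ whose set contains the first argument. Along a chain, the corresponding sets have symmetric difference $\{a,b\}$. For even $U$, pair its elements and use chains with disjoint interiors. For odd $U$, take a gene with a nonzero coefficient on an odd set $S$, and represent $U\triangle S$ by at most $d$ chains whose interiors also avoid that gene's tuple.

*Property (P2) for $U=\{a,b\}$.* Take a chain avoiding $W$ whose length satisfies $(-1)^j=x_ax_b$. Set $z_{c_i}=(-1)^ix_a$, and give each $Q_i$ a value at which $\varphi$ is sensitive to its first argument. Take the cell defined by the values of the chain's genes at this point. The two genes sharing $Q_i$ have different values, which forces $z_{c_{i-1}}\ne z_{c_i}$ throughout the cell. So $z_az_b$ is constant on it.

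*Property (P2) for $U=\{a\}$.* Take a gene $i$ whose table is not even and whose tuple contains $a$ and avoids $W$. Choose an assignment $y$ to its tuple with $f_i(y)\ne f_i(-y)$ and $y_a=x_a$. For each other $b$ in the tuple, take the cell just constructed for $(y_a,y_b)$, with interiors that are disjoint and avoid both $W$ and the tuple. Together these cells force the tuple to equal $\pm y$, and they allow $y$. Adding the condition $f_i=f_i(y)$ forces $z_a=x_a$. At most $\ell$ genes are used. ∎

### 3.3 Learning Which Combinations Are Possible

**Lemma 7** *With probability $1-o(1)$, we can correctly decide in polynomial time, for every system of at most $(u+1)\ell$ equations $f_i(z)=\lambda_i$, whether it has a solution in $\{\pm1\}^k$.*

**Proof:** Condition on each gene's tuple and on its table up to negation of arguments. This determines which Fourier coefficients are nonzero. The remaining randomness in the network consists of independent, uniform negations.

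Fix a state $z$. Averaging over negations and observation noise gives $\mathbb E[X_i/\hat f_i(S)]=\chi_S(z)$ whenever $\hat f_i(S)\ne0$, because every other Fourier term has a uniform sign. Hence a representation of $U$ gives a monomial
$$Y=\prod_i\frac{X_i}{\hat f_i(S_i)}\qquad\text{with}\qquad \mathbb EY=\chi_U(z),\quad |Y|\le B_0, \tag{2}$$
where $B_0$ depends only on $\Lambda,d,\ell$. By Lemma 6 and the Chernoff bound, with probability $1-o(1)$ every admissible $U$ is represented in at least $K/2$ panels. Fix one representation in each.

For a fixed network, let $\|G\|^2$ denote the mean of $G^2$ over the $M$ states and the observation noise. Split the panels representing $U$ into groups of a constant size $T$, and let $H$ be the average of the monomials (2) in one group. The expectation of $\|H-\chi_U\|^2$ over the negations is at most $B_0^2/T$. So each group, independently, satisfies $\|H-\chi_U\|^2\le2B_0^2/T$ with probability at least $1/2$.

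With probability $1-o(1)$, at least two groups succeed for every $U$, and one of them omits any given gene $i$. Substituting into the Fourier expansion of $f_i$ gives a polynomial $G$ in the other genes with
$$\|G-f_i\|^2\le\varepsilon:=2\cdot4^dB_0^2/T.$$
This polynomial has at most $2^dT$ terms and degree at most $\ell$. Its coefficients lie in a finite set determined by $\Lambda,d,\ell,T$. There are $n^{O(1)}$ polynomials of this form, all bounded by a constant.

Among those that omit $X_i$, the algorithm chooses the polynomial $G_i$ with least empirical squared error against $X_i$. For any such polynomial, conditional independence gives
$$\|X_i-G\|^2=\|X_i-f_i\|^2+\|f_i-G\|^2.$$
For large $C$, Hoeffding's inequality shows that the empirical versions of all the quantities $\|X_i-G\|^2$ and $\|f_i-G\|^2$ are accurate within $\varepsilon$, with probability $1-o(1)$. The empirical mean of $(G_i-f_i)^2$ is then at most $4\varepsilon$.

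Round $G_i$ to the nearest element of $\Lambda$. For large enough $T$, the result equals $f_i(z[m])$ in all but a fraction $\eta/(3(u+1)\ell)$ of the samples.

The solution set of a solvable system contains a subcube of width $t$. By diversity, the rounded values satisfy the system in at least $2\eta M/3$ samples. They satisfy an unsolvable system in at most $\eta M/3$ samples. Counting separates the two cases. ∎

From now until the states are decoded, the algorithm uses only these decisions.

### 3.4 Constructing Candidate Regulators

A candidate is specified by the cells that certify each of its two values.

**Definition 8** *In a panel, choose two lists of at most $2(w+1)$ cells of order $\ell$, called the positive and negative* seeds*. Let $Z^+$ be the union of all the panel's cells of order $\ell$ that are disjoint from every negative seed. Define $Z^-$ in the same way from the positive seeds. The pair $(Z^+,Z^-)$ is a* candidate *if $Z^+\cap Z^-=\emptyset$ and every cell of order $u\ell$ in the panel meets $Z^+\cup Z^-$.*

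There are polynomially many choices of seeds. Lemma 7 lets us list the cells making up $Z^\pm$ and check both conditions.

**Lemma 9** *The following hold for good panels.*

1. *Each candidate determines a unique $J$-junta $g$ that equals $\pm1$ on $Z^\pm$. If the library is even, so is $g$.*
2. *Every basic function arises from a candidate of each panel.*
3. *Given at most $q$ functions, each a regulation function or the junta of a candidate, we can decide in polynomial time whether they can take prescribed values simultaneously.*

**Proof:** We first show that $Z^+\cup Z^-$ meets every subcube $D$ of width $u$.

If the library is not even, apply (P2) to each fixed regulator of $D$, avoiding the other fixed regulators and the supports of earlier cells. The intersection is a cell of order $u\ell$ inside $D$, and it meets $Z^+\cup Z^-$ by definition.

If the library is even, do the same for the products of one fixed regulator with each of the others. This gives a cell inside $D\cup(-D)$. All cells are now invariant under $z\mapsto-z$, so the claim again follows.

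*Part 1.* We use the classical argument that turns certificates into a decision tree (Blum and Impagliazzo, 1987). The sets $Z^+$ and $Z^-$ are disjoint, and each is a union of subcubes of width $w$. If either is empty, output a constant. Otherwise query the variables of one positive subcube. Every negative subcube fixes one of these variables, so the width of each surviving negative subcube decreases. Repeat on the restricted sets.

After at most $w$ rounds one side is empty. The tree has depth at most $w^2$, so it computes a $J$-junta $g$ as required.

Two distinct $J$-juntas disagree on a subcube of width $2J\le u$, and this subcube meets $Z^+\cup Z^-$. Hence $g$ is unique. For an even library, $g(-z)$ also qualifies, so $g(-z)=g(z)$.

*Part 2.* Let $g=\chi_U$ be basic. For each $x\in\{\pm1\}^U$, use (P2) to choose $w+1$ cells whose supports are pairwise disjoint outside $U$. Make them seeds of sign $g(x)$.

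Suppose that a cell $E$ of order $\ell$ contains a point extending $x$. Its support has size at most $w$, so one of the seeds for $x$ shares no regulator with it outside $U$. That seed meets $E$. It follows that $Z^\pm$ is exactly the union of the panel's cells of order $\ell$ contained in $\{g=\pm1\}$. These two sets are disjoint.

Finally, take a cell of order $u\ell$ and a point in it. Apply (P2) to the restriction of this point to $U$, avoiding the rest of the cell's support. The resulting cell lies in $Z^+\cup Z^-$ and meets the given one.

*Part 3.* Search for one cell per candidate, on its prescribed side, such that these cells and the prescribed gene equations have a common solution. Lemma 7 decides each instance, and success proves that the values are attainable.

Conversely, suppose that they are attainable. Fixing all the supports gives a subcube of width $qJ$ on which they are attained. It meets a cell of the first candidate, necessarily on the prescribed side. Fix at most $w$ further regulators to remain inside that cell, and continue with the next candidate. The width never exceeds $q(J+w)=u$, so the search succeeds. ∎

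We now identify candidates with their juntas. By part 3 we can test whether two candidates are equal, and whether one is the product of two others. We can also test whether a candidate or gene is a function of fewer than $q$ given candidates.

A single panel may produce accidental candidates. Comparing panels gives a family with exact symmetry.

**Lemma 10** *With probability $1-o(1)$, we can compute a family $\mathcal C$ of candidates of good panels that contains every basic function and is invariant under all relabelings.*

**Proof:** Use the first $\lceil\log^2k\rceil$ panels, which are all good with probability $1-o(1)$. For a $J$-junta $g$, let $p(g)$ be the probability that a panel is good and produces $g$. The law of a panel is invariant under relabeling, so $p$ is constant on each orbit. There are at most $R=2^{2^J}$ orbits.

Put $\xi=1/(20R)$. There are $k^{O(1)}$ juntas, so by Hoeffding's inequality all their observed frequencies are within $\xi$ of $p$, with probability $1-o(1)$.

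Choose $\tau\in[1/4,3/4]$ at distance greater than $\xi$ from every observed frequency. This is possible because the excluded set has length at most $4R\xi<1/2$. Let $\mathcal C$ consist of the candidates with frequency above $\tau$. Frequencies within one orbit differ by at most $2\xi$, so no orbit is split. Basic functions have frequency one. ∎

### 3.5 Selecting the Regulators

The family $\mathcal C$ may contain many composite functions of the regulators, and the algorithm cannot see their supports. We separate out the basic functions by counting logical relations.

Call an $r$-tuple from $\mathcal C$ *richest* if the number of members of $\mathcal C$ that are functions of it is as large as possible. An *atom* of a tuple is a nonempty set obtained by prescribing the values of all its entries.

**Lemma 11** *Every richest tuple has an atom on which some product $z_az_b$, $a\ne b$, is constant.*

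**Proof:** Let $s$ be the largest support size in $\mathcal C$. By invariance, every set of $s$ regulators is the support of some member.

If the library is not even, the tuple $(z_1,\dots,z_r)$ determines every member supported in $[r]$. If it is even, all members are even, and $(z_1z_{r+1},\dots,z_rz_{r+1})$ does the same. So the set $\mathcal M$ of members determined by a richest tuple satisfies
$$|\mathcal M|\ge\binom rs. \tag{3}$$

Let $W$ be the union of the supports in $\mathcal M$. We claim that $|W|\le2^{J+1}Jr$.

For each $a\in W$, choose $g_a\in\mathcal M$ depending on $a$, and join $a$ to the other regulators in the support of $g_a$. This graph has average degree at most $2(J-1)$, so it has an independent set $I$ of size at least $|W|/(2J)$. Assign the regulators outside $I$ uniformly at random. Each $g_a$ with $a\in I$ becomes $\pm z_a$ with probability at least $2^{-J}$.

For some assignment, therefore, at least $2^{-J}|I|$ members of $\mathcal M$ become distinct coordinates up to sign. They take all possible joint values, and they are determined by $r$ bits. Hence $2^{-J}|I|\le r$, which proves the claim.

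Write each nonconstant member of $\mathcal M$ as a Boolean function applied to its support in increasing order. Record that function and all its arguments but the last. There are at most $J2^{2^J}|W|^{s-1}$ possible records. By (1) and (3), two members have the same record. They are of the form
$$\psi(z_Q,z_a)\quad\text{and}\quad\psi(z_Q,z_b),\qquad a\ne b.$$
They are distinct and are both constant on atoms, so they differ throughout some atom. On that atom $z_a\ne z_b$. ∎

Choose a richest tuple uniformly, and then one of its atoms $E$ uniformly. Define the *utility* of $g\in\mathcal C$ by
$$F(g)=\min\big\{\Pr(E\subseteq\{g=1\}),\ \Pr(E\subseteq\{g=-1\})\big\}.$$
By Lemma 9, all utilities can be computed exactly in polynomial time. Let $\mathcal A$ be the set of maximizers.

**Lemma 12** *Up to signs, $\mathcal A$ consists of all coordinates $z_a$, or all products $z_az_b$, or both.*

**Proof:** The law of $E$ is invariant under relabeling, and its support has size at most $rJ$. Let $\rho$ be the probability that some coordinate is constant on $E$. By Lemma 11, some product is constant on $E$ with probability at least $2^{-r}$. Symmetry therefore gives $F(z_az_b)\ge2^{-r}k^{-2}$.

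If $\rho>0$, the library is not even, so the coordinates belong to $\mathcal C$, and $F(z_a)\ge\rho/(2k)$. Thus
$$\max F=\Omega(k^{-2}+\rho k^{-1}). \tag{4}$$

Suppose that $g$ is neither $\pm z_a$ nor $\pm z_az_b$. Each set $\{z_a=\pm1\}$ or $\{z_az_b=\pm1\}$ contains half the cube. So one of the two level sets of $g$, call it $H$, contains none of them.

Suppose that $E\subseteq H$, and let $I$ be the intersection of the supports of $E$ and $g$. Every assignment to $I$ that occurs in $E$ defines a subcube inside $H$. Hence $|I|\ge2$. If $|I|=2$, no two of these assignments are negatives of each other, so one of the two coordinates is constant on $E$.

By symmetry, $|I|\ge3$ has probability $O(k^{-3})$. The event that $|I|=2$ and some coordinate is constant on $E$ has probability $O(\rho k^{-2})$. Therefore
$$F(g)=O(k^{-3}+\rho k^{-2}),$$
which is smaller than (4). So every maximizer is a signed coordinate or product. Since $\mathcal A$ is nonempty and invariant, the lemma follows. ∎

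### 3.6 Recovering the Network and the States

**Proof of Theorem 4:** Assume the conclusions of the preceding lemmas. Chernoff bounds give three further facts with probability $1-o(1)$:

- Every regulator has a target.
- No regulator occurs in more than $2dn/k$ tuples.
- Unless the library is even, $\Omega(n)$ regulation functions are not even.

Identify each candidate with its negative. The size of $\mathcal A$ tells us which case of Lemma 12 holds. If $\mathcal A$ consists of the coordinates, part 3 of Lemma 9 finds the parents and function of every gene, by trying all sets of at most $d$ coordinates.

Otherwise put $z_0=1$, and regard $\mathcal A$ as the edges $z_az_b$ of the complete graph on $[k]$ or on $\{0\}\cup[k]$. Two edges are adjacent exactly when their product is in $\mathcal A$. The star containing adjacent edges $e,e'$ consists of them and all their common neighbors other than $ee'$. We can therefore list all stars.

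*Even libraries.* Here the graph is on $[k]$, and every gene is a function of at most $d$ members of a star $\{z_cz_a:a\ne c\}$. These two conditions cannot both hold for other libraries, so the algorithm recognizes this case. Since $f_i(z)=f_i(z_cz)$, expressing each gene in terms of one star recovers all regulation functions up to a relabeling.

*Other libraries.* Call a set of $k$ members of $\mathcal C$ a *frame* if all its pairwise products lie in $\mathcal A$. The coordinates form a frame.

In any frame, the products of one member with the others are $k-1$ pairwise adjacent edges, so they lie in a star. Frames can thus be listed in polynomial time. Each has the form
$$\{vz_a:a\in V\},\qquad V\subseteq\{0\}\cup[k],\quad|V|=k,$$
where $v$ is a $(J+1)$-junta.

The *cost* of a frame is the sum, over genes, of the least number of members that determine $f_i$. It is infinite if some gene needs more than $d$. The algorithm chooses a frame of least cost. The coordinate frame costs the true number of edges, and we show that every other frame costs more.

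If $v$ is constant, finite cost requires $V=[k]$, because every regulator has a target. Suppose that $v$ is not constant. Set aside the $o(n)$ genes with a parent in the support of $v$ or outside $V$. For any other gene, each parent $a$ affects only the member $vz_a$, so that member is needed. If these members suffice, then $f_i$ is even, because $v$ takes both signs independently of the parents. Hence $\Omega(n)$ genes need an extra member, while the genes set aside save only $o(n)$.

The algorithm therefore selects the coordinates, and reads off the functions as before.

*States.* The functions are now known, so the monomials (2) can be computed. For each basic $\chi_U$, choose a uniformly random representation in each panel that has one. Up to the names of the regulators, this choice depends only on which Fourier coefficients are nonzero.

Under the conditioning in Lemma 7, each sample thus gives at least $K/2$ independent bounded variables with mean $\chi_U(z[m])$. Their average has the wrong sign with probability $\exp(-\Omega(K))$. A union bound over all $U$ and $m$ recovers every basic function in every sample. These values determine the states, up to sign when the library is even. ∎

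## 4. Lower Bounds

Two standard arguments show how close Theorem 4 is to the best possible.

**Proposition 13** *If $n\ge k^{1+\delta}$, recovering the regulation functions with constant probability requires $M=\Omega(\log k)$.*

**Proof:** With probability $1-o(1)$, at least $cn$ genes are nonconstant, for a constant $c>0$. A gene equals a specified nonconstant function with probability at most $d/k$. So a fixed output matches such a network, up to relabeling, with probability at most
$$2^kk!\,(d/k)^{cn}=k^{-\Omega(n)}.$$
For each setting of its random bits, an algorithm has at most $2^{nM}$ possible outputs. ∎

The number of samples is therefore optimal up to a constant factor when $n$ is polynomial in $k$. For plain libraries the exponent $1$ is optimal, since $k/d$ genes are needed just to give every regulator a target.

For the exponent $d/2$ we use the statistical query model (Kearns, 1998). An algorithm submits functions $\psi:\{\pm1\}^n\to[-1,1]$ and receives $\mathbb E\psi(X)$ within a stated tolerance. The argument is the usual one for sparse parities (compare Mossel et al., 2006).

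**Proposition 14** *Let $d\ge3$, let the states be uniform, and let the library be uniform on the two tables $\pm\frac12x_1\cdots x_d$. Suppose that $k^{1+\delta}\le n\le k^{d/2-\delta}$, and put $b=\lfloor k^{\delta/d}\rfloor$. An algorithm making at most $2^{b/2}$ queries of tolerance $2^{-b/2}$ recovers the regulation functions with probability $o(1)$.*

**Proof:** Say that a set of genes *cancels* if every regulator occurs an even number of times in their tuples. By counting pairings of tuple entries, the expected number of canceling sets of size $j\le b$ is at most
$$n^j\Big(\frac{dj}{k-d}\Big)^{dj/2}\le\big(O(k^{-\delta/2})\big)^j.$$
So with probability $1-o(1)$, no nonempty set of at most $b$ genes cancels. Fix such a wiring, and let $\sigma_i$ be the sign of the table of gene $i$. Then
$$\mathbb E\psi(X)-\hat\psi(\emptyset)=\sum_{I\ne\emptyset\text{ canceling}}\hat\psi(I)\,2^{-|I|}\prod_{i\in I}\sigma_i .$$
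By Parseval's identity, its mean square over the signs is at most $4^{-b}$. It therefore exceeds the tolerance with probability at most $2^{-b}$.

Answer every query by $\hat\psi(\emptyset)$. With probability $1-o(1)$ all these answers are valid. They do not depend on the network, so the count in Proposition 13 applies. ∎

## 5. Discussion and Conclusions

We have shown that the targets of a random regulation graph efficiently reveal its hidden regulators, given a finite sign-symmetric library and diverse states. This gives a precise form to the suggestion of Pe'er et al. (2006) that many targets overcome synergy. The score need not become $\alpha$-modular. Nevertheless, $k^{d/2+\delta}$ targets allow exact reconstruction for every such library, including parity.

The recovered states also turn two further questions into problems on fully observed data. They can be compared with measured transcripts to name the regulators, and they can be used to study how the regulators control one another.

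The result establishes polynomial time solvability and is not a practical method. The order $t$ of diversity and the degree of the running time grow very quickly with $d$ and $1/\delta$. Several of the algorithms cited in Section 1 are much faster on their own models, and some allow nonrandom wiring or continuous parameters. Proposition 14 covers only statistical query algorithms. It remains open to find the best exponent for each library, to remove sign symmetry, and to replace the enumeration in Section 3.5 by a greedy search that runs at the scale of expression data.
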